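# Structured Orthogonal Sketches for Compressive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive learning fits a mixture of $k$ components in $\mathbb R^d$ to a single vector of averaged random Fourier features. Its guarantees rest on a restricted isometry property (RIP), whose published proofs need independent frequencies and $\tilde O(k^2d^2)$ operations per data point. Belhadji and Gribonval left open whether the RIP holds for the dependent frequencies of fast structured matrices. We answer this question using the ideas behind Orthogonal Random Features (ORF). We first prove the RIP for $\tilde O(kd)$ ORF frequencies. We then prove it, at the same size, for a Hadamard-diagonal matrix that processes a point in $\tilde O(kd)$ time. This size is optimal up to logarithmic factors. We also analyze two existing fast matrices. Fastfood has the RIP with $\tilde O(k^2d)$ frequencies, while the usual product of three Hadamard-sign blocks fails it at every size once $k$ is a large multiple of $d$.

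## 1 Introduction

Clustering a large dataset usually takes many passes over it. Compressive learning [11, 13] makes one pass, averages random features of the points into a *sketch*, and fits a mixture to the sketch alone.

To be precise, let $W\in\mathbb R^{m\times d}$ have rows $\omega_1,\dots,\omega_m$. The sketch of a signed measure $\nu$ is
$$\mathcal A\nu=m^{-1/2}\big(\hat\nu(\omega_j)\big)_{j\le m},\qquad \hat\nu(\omega)=\int e^{i\langle\omega,x\rangle}d\nu(x).$$
Let $K(z)=e^{-|z|^2/2}$ and $\langle\nu,\nu'\rangle_K=\iint K(x-y)\,d\nu(x)\,d\nu'(y)$. Put $\Delta=4\sqrt{\log(ek)}$. The model $\mathcal G$ of [5, 11] consists of the probability measures on at most $k$ points that lie in the ball of radius $R$ and are pairwise at least $2\Delta$ apart. The matrix $W$ has the **$\delta$-RIP** if
$$(1-\delta)\|\pi-\pi'\|_K^2\le|\mathcal A\pi-\mathcal A\pi'|^2\le(1+\delta)\|\pi-\pi'\|_K^2\qquad\text{for all }\pi,\pi'\in\mathcal G.\tag{1}$$
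This makes fitting stable. If $\pi^*$ minimizes $|\mathcal A\pi-y|$ over $\mathcal G$, then $\|\pi^*-\pi\|_K\le2(1-\delta)^{-1/2}|\mathcal A\pi-y|$ for every $\pi\in\mathcal G$.

The published guarantees are expensive for two reasons.

- They use independent rows, so each data point costs a dense product with $md$ operations. Fast implementations use Hadamard-diagonal blocks instead [7]. Proving (1) for such dependent rows is left open in [5].
- They need $m$ of order $k^2d$, although experiments suggest $kd$ [13].

We prove (1) for dependent rows, and reduce the cost per point from $\tilde O(k^2d^2)$ to $\tilde O(kd)$. Our starting point is the work of Yu et al. [19] on estimating one kernel value. They make the rows orthogonal while keeping each row Gaussian. They also argue, through the Hanson–Wright inequality, that Hadamard-diagonal products give almost independent projections. We develop both ideas in a form that holds for all mixtures at once.

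Section 3 treats orthogonal rows. Section 4 contains the main result, a sketch with nearly linear size and time. Section 5 treats two fast matrices already in use.

**Conventions.** Throughout, $d\ge2$, $R\ge1$, $0<\delta<1$ and $\ell=\log(emR)$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\ell$ and $1/\delta$. Every $W$ is a stack of $m/d$ independent $d\times d$ blocks. We write $H$ for the orthogonal Walsh–Hadamard matrix, padding $d$ to a power of two when it is used. The matrices $D,D_1,D_2,D_3$ are independent random sign diagonals, and $G$ is a diagonal of independent standard Gaussians.

## 2 Related Works

Gribonval et al. [11] proved (1) with $\tilde O(k^2d)$ independent, importance-weighted frequencies. Belhadji and Gribonval [5] removed the weights. They also identified steps that remained open for structured frequencies, and showed that neither proof can improve on $k^2$. We use the decomposition into dipoles from these papers.

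Fastfood [14], ORF and Structured ORF (SORF) [19] were introduced for kernel approximation. Lin et al. [15] obtained concentration for orthogonal samples through negative dependence. Cherapanamjeri and Nelson [9] proved uniform kernel approximation for blocks $\sqrt d\,HG$, with a number of blocks polynomial in the diameter of the domain. These results do not give the relative error in (1).

Several of our tools have clear precedents. Placing a sparse Gaussian matrix after a randomized Hadamard transform is due to Ailon and Chazelle [1]. Lemma 3 combines convex concentration, as in [2], with a decomposition by sparsity, as in [9]. Lemma 6 follows the Fourier RIP arguments of [6, 12, 16]. Independence is replaced by the Brascamp–Lieb inequalities of [4, 8].

| Frequencies | Size $m$ sufficient for (1) | Time per point |
|---|---|---|
| Independent [5, 11] | $\tilde O(k^2d)$ | $\tilde O(k^2d^2)$ |
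| ORF (Theorem 1) | $\tilde O(kd)$ | $\tilde O(kd^2)$ |
| **Grouped SORF (Theorem 2)** | $\tilde O(kd)$ | $\tilde O(kd)$ |
| Fastfood (Theorem 3) | $\tilde O(k^2d)$ | $\tilde O(k^2d)$ |
| SORF (Theorem 4) | none if $k\gg d$ and $R$ is large | – |

*Table 1: Sketches for the model $\mathcal G$. The separation $2\Delta$ is the same in all rows.*

## 3 Orthogonal Sketches

An ORF block is $SQ$, where $Q$ is a Haar orthogonal matrix and $S$ is diagonal with independent $\chi_d$ entries [19]. Each row has law $N(0,I_d)$.

**Theorem 1.** *If $m\ge C\delta^{-4}kd\,\ell^4$, then ORF has the $\delta$-RIP with probability at least $1-1/m$.*

A union bound over mixtures needs tails that decay with the number of rows. Independence of the blocks only gives decay with the number of blocks. The following property supplies the missing factor $d$.

**Definition 1.** Let $\Gamma\ge1$. Random vectors $X_1,\dots,X_m$ are *$\Gamma$-decoupled* if, for all nonnegative measurable $f_j$,
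$$\mathbb E\prod_j f_j(X_j)\le\prod_j\big(\mathbb E f_j(X_j)^\Gamma\big)^{1/\Gamma}.$$

The property is preserved by applying a function to each vector, and by joining independent families.

**Lemma 1** (Appendix A). *The rows of ORF are $2$-decoupled.*

The next lemma is our general criterion. It allows each row to be confined to a low-dimensional subspace, as Section 4 will require.

**Lemma 2** (Appendix B). *Let $\varepsilon=c\delta$. Let $\omega_j=L_j^\top g_j$, where the $g_j\sim N(0,I_B)$ are $\Gamma$-decoupled and the $L_j\in\mathbb R^{B\times d}$ are fixed, with $L_jL_j^\top=(d/B)I_B$. Suppose that*
$$\sum_{j=1}^m\Big(\big||L_ju|^2-1\big|-\varepsilon\Big)_+\le M\qquad\text{for every unit vector }u.\tag{2}$$
*If $m\ge Ck\big(\varepsilon^{-4}\Gamma d\,\ell^4+\varepsilon^{-2}(B+\ell)M\big)$, then the $\delta$-RIP holds with probability at least $1-3m^{-2}$.*

*Proof of Theorem 1.* Apply Lemma 2 with $B=d$, $L_j=I$, $M=0$ and $\Gamma=2$. ∎

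The size is nearly optimal. Suppose the interior of the ball contains $k$ points more than $2\Delta$ apart, and give them equal weights. Moving them slightly, (1) yields a continuous injection from an open subset of $\mathbb R^{kd}$ into $\mathbb C^m$. By invariance of domain,
$$2m\ge kd.\tag{3}$$

## 4 Structured Orthogonal Sketches

ORF blocks are dense. SORF replaces $Q$ by a Hadamard-diagonal product, but Theorem 4 below shows that this can destroy the RIP. We repair it by letting the scaling matrix act on small groups of coordinates.

Let $B\le d$ be a power of two. A **grouped SORF** block is
$$\sqrt{d/B}\;S\,HD_1HD_2.\tag{4}$$
Here $S$ is block diagonal with $d/B$ independent $B\times B$ pieces, and each row of a piece has law $N(0,I_B)$. Rows within a piece may be coupled arbitrarily. Two choices are natural.

- If the pieces are ORF matrices, the rows of (4) are exactly orthogonal. Computing $Wx$ takes $O(m(B+\log d))$ time.
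- If $S=\sqrt B\,(I\otimes H_B)G$, with $H_B$ the Hadamard matrix of order $B$, then (4) equals $\sqrt d\,(I\otimes H_B)G\,HD_1HD_2$. This has three Hadamard-diagonal factors, with the last transform stopped after $\log_2B$ stages. It takes $O(m\log d)$ time and $O(m)$ storage, as SORF does.

**Theorem 2.** *If $B\ge C\delta^{-2}\ell^5$ and $m\ge C\delta^{-4}Bkd\,\ell^5$, then grouped SORF has the $\delta$-RIP with probability at least $1-1/m$.*

The smallest admissible $B$ gives $m=O(\delta^{-6}kd\,\ell^{10})$. If $d$ is below this $B$, then ORF already costs $O(md)=\tilde O(kd)$. So in every dimension, **the RIP holds for a sketch of size $\tilde O(kd)$ that takes $\tilde O(kd)$ time per point**.

No block treats all directions well, because every orthogonal matrix maps some unit vector to a single coordinate. The next two lemmas bound the total damage that one direction can do. The bounds grow only polylogarithmically with the number of blocks.

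**Lemma 3** (Appendix C.1). *Let $v(u)\in\mathbb R^m$ be the concatenation of the vectors $HDu$ over $m/d$ independent copies of $D$. There is an absolute constant $C_0$ such that, with probability at least $1-m^{-2}$, the following holds for every unit $u$. The entries of $v(u)$ with modulus above $C_0\ell/\sqrt d$ have sum of squares at most $C_0^2\ell^2$.*

For row $j$ of (4), let $L_j$ consist of the $B$ rows of $\sqrt{d/B}\,HD_1HD_2$ in its group.

**Lemma 4** (Appendix C.2). *Let $8/m\le\varepsilon\le1$ and $B\ge C\varepsilon^{-2}\ell^5$. With probability at least $1-2m^{-2}$, these matrices satisfy (2) with $M=Cd\,\ell^5/\varepsilon$.*

*Proof of Theorem 2.* Condition on signs for which Lemma 4 holds with $\varepsilon=c\delta$. Then $\omega_j=L_j^\top g_j$, where $g_j$ is a row of a piece of $S$. Hölder's inequality within each piece shows that the $g_j$ are $B$-decoupled. Apply Lemma 2 with $\Gamma=B$. ∎

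The results extend to the Gaussian mixture model of [5, 11].

**Corollary 1** (Appendix C.3). *Let $\sigma^2\ge d$. Use the kernel $K(z/\sigma)$ and the frequencies $\omega_j/\sigma$. Theorems 1 and 2 hold for mixtures of Gaussians $N(\theta,I)$ in which the law of $\theta/\sqrt{\sigma^2+2}$ belongs to $\mathcal G$.*

## 5 Analysis of Existing Hadamard-Diagonal Sketches

Consider first Fastfood without its final row rescaling. Its blocks are $\sqrt d\,HG\Pi HD$, where $\Pi$ is a permutation independent of $G$ and $D$. Each row has law $N(0,I_d)$.

**Theorem 3** (Appendix D). *Let $m\ge Cd\,\ell^3$. With probability at least $1-1/m$, Fastfood satisfies*
$$\sup_{|x|,|y|\le R}\Big|\frac1m\sum_je^{i\langle\omega_j,x-y\rangle}-K(x-y)\Big|\le C\sqrt{d\,\ell^3/m}.$$
*On the same event it has the $\delta$-RIP, provided $m\ge C\delta^{-2}k^2d\,\ell^3$.*

Thus Fastfood matches the published size for independent rows, up to logarithms. Its dependence on the radius is only polylogarithmic.

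Now consider SORF blocks $SHD_1HD_2HD_3$. Let $S$ be diagonal with i.i.d. entries $s$, independent of the signs, such that $\Pr(|s|\ge1)\ge1/2$. This covers $s=\sqrt d$ and $s\sim\chi_d$.

**Theorem 4** (Appendix E). *Let $k\ge400d$ and $R\ge2k\Delta+4\sqrt d$. For every $m$, with probability at least $1-e^{-k/(192d)}$, SORF has the $\delta$-RIP for no $\delta<1$.*

The reason is that a fraction of order at least $1/d$ of the rows are exactly orthogonal to one fixed vector. For large $m$, the proof refutes only the upper inequality in (1).

When $s=\sqrt d$, the lower inequality also fails, already for $k=1$ and $R\ge\pi d$. All entries of $W$ then lie in $d^{-1}\mathbb Z$, so the points $\pm\pi d\,e_1$ have the same sketch.

## 6 Conclusions

The RIP of compressive learning holds for orthogonal frequencies and for suitable Hadamard-diagonal frequencies. With grouped scaling, both the sketch size and the time per point are nearly linear in $kd$.

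We have not optimized the logarithms. The dependence on $\delta$ in Theorems 1 and 2 is also worse than the $\delta^{-2}$ of [11], although stable fitting only needs constant $\delta$. We do not address the cost of fitting a mixture to the sketch. We leave open whether $\tilde O(kd)$ rows suffice for Fastfood, and whether SORF with random radii satisfies the lower inequality alone.

## Appendix A: Proof of Lemma 1

For the rows $q_j$ of a Haar matrix, this is an inequality of [4], which extends [10]. We recall its proof.

On $SO(d)$, let $X_{ab}$ be the vector field that rotates rows $a$ and $b$. Let $T_t$ be the heat semigroup of $\sum_{a<b}X_{ab}^2$. It is bi-invariant, so it maps functions of row $j$ to functions of row $j$.

For smooth positive $f_j$, put $F_j=\log T_t(f_j^2)$ and $F=\frac12\sum_jF_j$. Integration by parts gives
$$\frac{d}{dt}\int e^F=\int e^F\Big(\frac12\sum_j|\nabla F_j|^2-|\nabla F|^2\Big).$$
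This is nonnegative, since $X_{ab}F=\frac12(X_{ab}F_a+X_{ab}F_b)$. Comparing $t=0$ with $t\to\infty$ gives $\mathbb E\prod f_j(q_j)\le\prod\|f_j\|_2$.

General $f_j$ follow by approximation, and reflecting one row handles the other component of $O(d)$. To include the independent radii, apply the inequality to $q\mapsto\mathbb E_sf_j(sq)$ and use Jensen's inequality. ∎

## Appendix B: Proof of Lemma 2

### B.1 Atoms

An *atom* is a point mass $\delta_\theta$ or a dipole $(\delta_{\theta+ru}-\delta_\theta)/r$, where $|\theta|\le R$, $|u|=1$ and $0<r\le1$. For a dipole,
$$\hat\alpha(\omega)=i\langle\omega,u\rangle\int_0^1e^{i\langle\omega,\theta+tru\rangle}dt,\qquad\text{so}\quad|\hat\alpha(\omega)|\le|\langle\omega,u\rangle|.$$
Discretizing $\theta,u,r$ to precision $m^{-4}$ gives a net of at most $e^{Cd\ell}$ atoms. Every atom $\alpha$ has a representative $\alpha^\circ$ in the net with
$$|\hat\alpha(\omega)-\hat\alpha^\circ(\omega)|\le4m^{-4}(1+|\omega|^2).\tag{5}$$

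Call two atoms *far* if the convex hulls of their supports are at least $3\sqrt{\log(ek)}$ apart. Put $\chi=1/k$ for far pairs and $\chi=1$ for other pairs.

For a pair $\alpha,\alpha'$, let $V$ be spanned by $\theta-\theta'$ and the dipole directions, so that $\dim V\le3$. The function $F=\hat\alpha\,\overline{\hat\alpha'}$ depends only on the projection $y$ of $\omega$ onto $V$, and $|F(y)|\le1+|y|^2$.

**Lemma 5.**

*(a) If $\pi,\pi'\in\mathcal G$, then $\nu=\pi-\pi'$ is a combination $\sum_la_l\alpha_l$ of at most $2k$ atoms. Each is far from all but at most one of the others. Moreover, $|a|^2\le8\|\nu\|_K^2$, and hence $\|a\|_1\le4\sqrt k\|\nu\|_K$.*

*(b) If $y\sim N(\mu,I+E)$ on $V$, with $|\mu|\le1$ and $\|E\|\le1/2$, then*
$$|\mathbb EF(y)-\langle\alpha,\alpha'\rangle_K|\le C\chi\,(|\mu|+\|E\|).$$

*Proof.* For smooth $\Phi$, the integral $\iint\Phi(x-x')\,d\alpha\,d\alpha'$ is, up to sign, an average of a derivative of $\Phi$. The derivative has order at most two and is taken in unit directions of $V$. It is evaluated at differences $z$ of points of the two convex hulls.

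(a) Join two support points if their distance is below $\Delta$. By separation, each resulting cluster has at most two points. Represent a cluster by its point masses, unless it has two points at distance $r\le1$. In that case use one point mass and the dipole.

The Gram matrix of each cluster has least eigenvalue at least $1-e^{-1/2}>1/3$. This is immediate for point masses. In the dipole case put $h=1-e^{-r^2/2}$. The diagonal entries are $1$ and $2h/r^2$, and the off-diagonal entry is $-h/r$. The claim follows from $h/r\le1/2$ and $2h/r^2-h/r\ge h/r^2\ge1-e^{-1/2}$.

Hulls of atoms from different clusters are at least $\Delta-1$ apart, so these atoms are far. At such distances, derivatives of $K$ of order at most two are bounded by
$$|z|^2K(z)\le9\log(ek)\,(ek)^{-9/2}\le\frac1{10k}.$$
The full Gram matrix therefore has least eigenvalue at least $1/3-1/5>1/8$.

(b) Let $\Phi_t(z)=\exp\big(it\langle\mu,z\rangle-z^\top(I+tE)z/2\big)$. The two quantities are the integrals above for $\Phi_1$ and $\Phi_0$. For $t\in[0,1]$, derivatives in $z$ of $\partial_t\Phi_t$ of order at most two are bounded by
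$$C(|\mu|+\|E\|)(1+|z|^4)e^{-|z|^2/4}\le C'(|\mu|+\|E\|)e^{-|z|^2/9}.$$
The last exponential is at most $\chi$. Integrate over $t$. ∎

### B.2 Sampling with decoupled rows

Let $P_m$ be the empirical measure of $\omega_1,\dots,\omega_m$, and let $P=\mathbb EP_m$.

**Lemma 6.** *Let the $\omega_j$ be $\Gamma$-decoupled, and let $1/m\le\varepsilon\le1/8$. Fix $N$ complex functions $\psi_l$ with $|\psi_l|\le1$. With probability at least $1-m^{-2}$, every real combination $f=\sum a_l\psi_l$ with $\|a\|_1\le1$ satisfies*
$$\big|P_m|f|^2-P|f|^2\big|\le C\varepsilon P|f|^2+\frac{C\Gamma\log(mN)\log^2m}{\varepsilon^3m}.$$

*Proof.* Let $Z$ count the rows in a fixed set. Decoupling gives $\mathbb Ee^{\pm\varepsilon Z/\Gamma}\le\exp\big((e^{\pm\varepsilon}-1)\mathbb EZ/\Gamma\big)$. Hence
$$\Pr\big(|Z-\mathbb EZ|>\varepsilon\,\mathbb EZ+\Gamma x/\varepsilon\big)\le2e^{-x}.$$
Apply this to each set $\{|f_s|>r\}$, where $s\ge1$, $f_s$ is an average of $s$ elements of $\{0,\pm\psi_1,\dots,\pm\psi_N\}$, and $r\in[0,1]$ is a multiple of $m^{-2}$. Take $x=Cs\log(mN)$. By a union bound, with probability at least $1-m^{-2}$ all these sets satisfy
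$$Q(|f_s|>r)\le(1+2\varepsilon)Q'(|f_s|>r)+\frac{C\Gamma s\log(mN)}{\varepsilon m},\tag{6}$$
where $(Q,Q')$ is either ordering of $(P,P_m)$.

Fix such a sample, a function $f$, and $t\in[m^{-1/2},1]$. Write $f$ as the mean of a random element of $\{0,\pm\psi_l\}$. Let $f_s$ be the average of $s=\lceil4\log(8m)/(\varepsilon t)^2\rceil$ independent copies.

At each point, Hoeffding's inequality bounds the probability of $|f_s-f|>\varepsilon t$ by $4e^{-s\varepsilon^2t^2/4}\le1/(2m)$. So for some realization, this set has $(P+P_m)$-measure at most $1/m$. Using (6) with a grid point $r\in[(1-2\varepsilon)t,(1-\varepsilon)t]$ gives
$$Q(|f|>t)\le(1+2\varepsilon)\,Q'\big(|f|>(1-3\varepsilon)t\big)+\frac{C\Gamma\log(mN)\log m}{\varepsilon^3t^2m}.$$
Multiply by $2t$ and integrate. The range $t<m^{-1/2}$ contributes at most $1/m$. We obtain
$$Q|f|^2\le(1+C\varepsilon)Q'|f|^2+\frac{C\Gamma\log(mN)\log^2m}{\varepsilon^3m}$$
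for both orderings, which proves the lemma. ∎

### B.3 Completing the proof

With probability at least $1-m^{-2}$, we have $|g_j|^2\le C(B+\ell)$ for all $j$. Then $|\omega_j|^2=(d/B)|g_j|^2\le Cd\ell\le m$. Also $\mathbb E|\omega_j|^4\le3d^2$.

**Step 1: clipping.** Let $\tau=C\sqrt\ell\ge1$. Let $\psi_\alpha$ be $\hat\alpha^\circ$ with its modulus clipped at $\tau$. We claim that, outside a further event of probability $m^{-2}$,
$$\|\hat\alpha-\psi_\alpha\|_{L^2(Q)}\le\varepsilon/\sqrt k\qquad\text{for all atoms }\alpha\text{ and }Q\in\{P,P_m\}.\tag{7}$$

By (5), passing to $\alpha^\circ$ costs at most $Cm^{-3}$. Point masses are not clipped. For a net dipole with direction $u$, the squared clipping error in row $j$ is at most $Y_j=(|\langle\omega_j,u\rangle|-\tau)_+^2$.

If $|L_ju|^2\le2$, then $\langle\omega_j,u\rangle$ is Gaussian with variance at most 2, so $\mathbb Ee^{Y_j/16}\le1+1/m$. Summing over these rows gives $\sum\mathbb EY_j\le16$, and decoupling gives $\mathbb E\exp(\sum Y_j/(16\Gamma))\le e$. By a union bound, $\sum Y_j\le C\Gamma d\ell$ for all net directions, with probability at least $1-m^{-2}$.

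On the remaining rows, (2) gives $\sum|L_ju|^2\le4M$. Since $Y_j\le|g_j|^2|L_ju|^2$, these rows contribute at most $C(B+\ell)M$, both in the sample and in expectation. The assumption on $m$ now yields (7).

**Step 2: sampling.** Apply Lemma 6 to the functions $\psi_\alpha/\tau$, of which there are at most $e^{Cd\ell}$. Rescale a nonzero $\nu=\pi-\pi'$ so that $\|\nu\|_K=1$, and decompose it by Lemma 5(a). Put $f=\sum a_l\psi_{\alpha_l}$.

By (7), $\|\hat\nu-f\|_{L^2(Q)}\le4\varepsilon$ for both measures. Lemma 6, applied to $f/(4\sqrt k\,\tau)$, gives
$$\big|P_m|f|^2-P|f|^2\big|\le C\varepsilon P|f|^2+\frac{C\Gamma kd\,\ell^4}{\varepsilon^3m}\le C\varepsilon\,(P|f|^2+1).$$

**Step 3: the mean.** Fix two atoms of the decomposition, with subspace $V$. Let $\eta_j$ be the norm of the quadratic form $|L_jz|^2-|z|^2$ on $V$.

Take an orthonormal basis $(b_p)$ of $V$. By polarization, $\eta_j$ is at most three times the largest modulus of this form on the vectors $b_p$ and $(b_p\pm b_q)/\sqrt2$, $p<q$. There are at most nine of these, so (2) gives $\sum_j(\eta_j-3\varepsilon)_+\le27M$.

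If $\eta_j\le1/2$, use Lemma 5(b). Otherwise use $|F|\le1+|y|^2$ and $\eta_j\le2(\eta_j-3\varepsilon)$. In both cases,
$$|\mathbb EF(\omega_j)-\langle\alpha,\alpha'\rangle_K|\le C\chi\varepsilon+C(\eta_j-3\varepsilon)_+.$$
Average over $j$. The Gram matrices of the atoms under $P$ and under $K$ then differ by a Hermitian matrix with absolute row sums at most $C\varepsilon+CkM/m\le C'\varepsilon$. Since $|a|^2\le8$, we get $P|\hat\nu|^2=1+O(\varepsilon)$.

Together with Step 2, this gives $|\mathcal A\nu|^2=P_m|\hat\nu|^2=1+O(\varepsilon)$. Taking $c$ small proves Lemma 2. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 3

We use Talagrand's inequality [18]: a convex $\lambda$-Lipschitz function of independent signs exceeds its median by more than $t$ with probability at most $2e^{-t^2/(16\lambda^2)}$.

Let $x$ have $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Consider the Euclidean distance from $v(x)$ to the cube $[-\rho,\rho]^m$, where $\rho=\sqrt{2\log(4m)/d}$. This is a convex $s^{-1/2}$-Lipschitz function of the signs of all the blocks. By Hoeffding's inequality, it vanishes with probability at least $1/2$.

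There are at most $(2d)^s$ such vectors $x$. So with probability at least $1-m^{-2}$, the distance is at most $C\sqrt\ell$ for all $s$ and all $x$.

Let a unit vector $u$ have sorted magnitudes $u_1^*\ge\dots\ge u_d^*$, and set $u^*_{d+1}=0$. Then $u=\sum_sc_sx_s$, where each $x_s$ is of the above form and $c_s=\sqrt s\,(u_s^*-u_{s+1}^*)\ge0$. Moreover,
$$\sum_sc_s=\sum_su_s^*(\sqrt s-\sqrt{s-1})\le\sqrt{1+\log d}.$$
Thus $v(u)=p+q$ with $\|p\|_\infty\le C\ell/\sqrt d$ and $|q|\le C\ell$. An entry of $v(u)$ with modulus above $2C\ell/\sqrt d$ is, in modulus, at most twice the corresponding entry of $q$. Take $C_0=2C$. ∎

### C.2 Proof of Lemma 4

Condition on diagonals $D_2$ for which Lemma 3 holds. Fix a unit vector $u$, and put $\varepsilon'=\varepsilon/4$.

In block $\beta$, split $HD_2u=p_\beta+q_\beta$ into its small and large entries. Then
$$\|p_\beta\|_\infty\le C_0\ell/\sqrt d,\qquad|p_\beta|^2+|q_\beta|^2=1,\qquad\sum_\beta|q_\beta|^2\le C_0^2\ell^2.$$
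Let $x_{\beta t}$ and $z_{\beta t}$ be the $t$-th groups of coordinates of $\sqrt{d/B}\,HD_1p_\beta$ and $\sqrt{d/B}\,HD_1q_\beta$. For the rows $j$ of this group, $L_ju=x_{\beta t}+z_{\beta t}$. The variables $X_{\beta t}=|x_{\beta t}|^2-|p_\beta|^2$ have mean zero.

Fix a nonempty set $J$ of groups, and a sign for each. Then $\sum_J\pm X_{\beta t}$ is a centered quadratic form in the entries of all the $D_1$. Its matrix $\Psi$ satisfies
$$\|\Psi\|\le C_0^2\ell^2/B,\qquad\operatorname{rank}\Psi\le|J|B,\qquad\|\Psi\|_F^2\le C_0^4\ell^4|J|/B.$$
By the Hanson–Wright inequality [17], it exceeds any $w\ge\varepsilon'|J|$ with probability at most
$$2\exp\big(-c\min\{w^2/\|\Psi\|_F^2,\ w/\|\Psi\|\}\big)\le2\exp(-c'\varepsilon wB/\ell^4).$$

Take $w=\varepsilon'|J|+Cd\,\ell^5/(\varepsilon B)$. The bound becomes $2e^{-C'(|J|+d)\ell}$, with $C'$ as large as needed. There are at most $(2m)^n$ signed sets of size $n$, and an $m^{-2}$-net of the sphere has at most $e^{Cd\ell}$ points. So with probability at least $1-m^{-2}$, every $u$ in the net satisfies
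$$\sum_{\beta,t}(|X_{\beta t}|-\varepsilon')_+\le\frac{Cd\,\ell^5}{\varepsilon B}.\tag{8}$$

Omitting indices, we have $\big||x+z|^2-|x|^2\big|\le\varepsilon'|x|^2+2|z|^2/\varepsilon'$ and $|x|^2\le1+|X|$. Therefore
$$\Big(\big||x+z|^2-1\big|-3\varepsilon'\Big)_+\le2(|X|-\varepsilon')_++|q_\beta|^2+2|z|^2/\varepsilon'.$$
Sum over all groups, using (8) and the identity $\sum_t|z_{\beta t}|^2=(d/B)|q_\beta|^2$, which holds by orthogonality. The total is at most $Cd\,\ell^5/(\varepsilon B)$.

Replacing a unit vector by its net point changes each $|L_ju|^2$ by at most $2/m\le\varepsilon'$. Each group accounts for $B$ rows, so (2) follows. ∎

### C.3 Proof of Corollary 1

Let $\nu$ be the difference of the two laws of rescaled means. Put $\lambda^2=1+2/\sigma^2$ and $\gamma=1+2d/(B\sigma^2)$. The squared kernel distance between the mixtures is $\lambda^{-d}\|\nu\|_K^2$, and $\lambda^{-d}\ge1/e$.

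The feature at $\omega$ is $e^{-|\omega|^2/(2\sigma^2)}\hat\nu(\lambda\omega)$. The prefactor is at most 1 and $\lambda\le\sqrt2$, so Steps 1 and 2 of Appendix B.3 hold with different constants.

In Step 3, row $j$ now induces the kernel
$$\mathbb E\,e^{-|\omega_j|^2/\sigma^2+i\lambda\langle\omega_j,z\rangle}=\gamma^{-B/2}\exp\big(-\lambda^2|L_jz|^2/(2\gamma)\big).$$
For ORF, $\gamma=\lambda^2$, and this is exactly $\lambda^{-d}K(z)$.

For grouped SORF, both $\lambda^2/\gamma\le1$ and $\gamma^{-B/2}\lambda^d$ equal $1+O(1/B)=1+O(\varepsilon)$. The first factor raises each $\eta_j$ by at most $O(\varepsilon)$, and the second rescales the mean by $1+O(\varepsilon)$. Step 3 therefore gives the mean $(1+O(\varepsilon))\lambda^{-d}\|\nu\|_K^2$. ∎

## Appendix D: Proof of Theorem 3

We use the Gaussian Brascamp–Lieb inequality [3, 8] in the following form. If $g$ is standard Gaussian, $U_jU_j^\top=I$ and $\sum_jU_j^\top U_j\preceq\Gamma I$, then the vectors $U_jg$ are $\Gamma$-decoupled.

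We show that every pair of atoms satisfies
$$|P_mF-\langle\alpha,\alpha'\rangle_K|\le C\sqrt{d\,\ell^3/m}.\tag{9}$$
For point masses, this is the kernel bound. Together with $\|a\|_1^2\le16k\|\nu\|_K^2$ from Lemma 5(a), it gives the RIP.

Condition on the permutations, and on signs for which Lemma 3 holds. Let $\mathcal E$ be the event that all diagonal Gaussians satisfy $g_a^2\le C\ell$. It has probability at least $1-m^{-2}$. On $\mathcal E$ we have $|\omega_j|^2\le m$, so by (5) it suffices to prove (9) for pairs in the net.

**Splitting the rows.** Fix such a pair and an orthonormal basis of its subspace $V$. Within a block, the projection of row $j$ onto $V$ is
$$y_j=\sqrt d\sum_aH_{ja}g_ar_a,\qquad\sum_ar_ar_a^\top=I.$$
Here $r_a$ collects the $a$-th coordinates of the images of the basis under $\Pi HD$.

Call $a$ *heavy* if some entry of $r_a$ exceeds $C_0\ell/\sqrt d$ in modulus. By Lemma 3, $\sum_{\rm heavy}|r_a|^2\le C\ell^2$, where the sum runs over all blocks. Write $y_j=\mu_j+\tilde y_j$, with $\mu_j$ the heavy part. Since $H$ is orthogonal, on $\mathcal E$ we have
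$$\sum_{j\le m}|\mu_j|^2=d\sum_{\rm heavy}g_a^2|r_a|^2\le Cd\,\ell^3.\tag{10}$$
Let $E_\beta=\sum_{\rm heavy}r_ar_a^\top$ in block $\beta$. Call the block *regular* if $\|E_\beta\|\le1/2$. Since $\sum_\beta\|E_\beta\|\le C\ell^2$, at most $C\ell^2$ blocks are irregular.

**Decoupling.** In a regular block, write $\tilde y_j=T_jg$, where $g$ collects the Gaussians at non-heavy positions. Then $T_jT_j^\top=I-E_\beta$. The orthogonality of $H$ gives
$$\sum_jT_j^\top T_j=d\,\operatorname{diag}(|r_a|^2)\preceq C\ell^2I.$$
Taking $U_j=(I-E_\beta)^{-1/2}T_j$ shows that the $\tilde y_j$ of all regular blocks are $\Gamma$-decoupled, with $\Gamma=C\ell^2$.

Condition on the heavy Gaussians. For any set of rows in regular blocks, let $Z_j$ be real functions of $\tilde y_j$ with $|Z_j|\le C(1+|\tilde y_j|^2)$. Decoupling gives
$$\mathbb E\exp\Big(\frac t\Gamma\sum_j(Z_j-\mathbb EZ_j)\Big)\le e^{Ct^2m/\Gamma}\qquad\text{for }|t|\le c.$$
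Hence $|\sum(Z_j-\mathbb EZ_j)|\le C\sqrt{md\,\ell^3}$, except with probability $2e^{-C'd\ell}$.

Apply this to the real and imaginary parts of $F(y_j)$ on the rows with $|\mu_j|\le1$. Apply it also to $|\tilde y_j|^2$ on the rows with $|\mu_j|>1$. Remove the conditioning on the heavy Gaussians, and take a union bound over the net pairs. All these estimates then hold with probability at least $1-m^{-2}$.

**Summing.** On $\mathcal E$, split $\sum_j\big(F(y_j)-\langle\alpha,\alpha'\rangle_K\big)$ into three parts.

- Each irregular block has $\sum_j|y_j|^2=d\sum_ag_a^2|r_a|^2\le Cd\ell$. These blocks contribute at most $Cd\,\ell^3$.
- In regular blocks, at most $Cd\,\ell^3$ rows have $|\mu_j|>1$, by (10). They contribute at most $C\sum(1+|\mu_j|^2+|\tilde y_j|^2)\le Cd\,\ell^3+C\sqrt{md\,\ell^3}$.
- On the remaining rows, the fluctuation is at most $C\sqrt{md\,\ell^3}$. By Lemma 5(b), (10) and Cauchy–Schwarz, the conditional bias is at most $C\sum_j(|\mu_j|+\|E_\beta\|)\le C\sqrt{md\,\ell^3}+Cd\,\ell^2$.

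Dividing by $m\ge d\,\ell^3$ proves (9). ∎

## Appendix E: Proof of Theorem 4

If $2m<kd$, the RIP fails by (3). So assume $m/d\ge k/2$.

**Many rows are orthogonal to one vector.** Index the coordinates by binary vectors, so that $H_{ab}=(-1)^{a\cdot b}/\sqrt d$. Fix a binary vector $h\ne0$, and let $z=e_0+e_h$.

The vector $HD_3z$ has entries in $\{0,\pm2/\sqrt d\}$, and $b\cdot h$ is constant on its support. Hence $u=HD_2HD_3z$ satisfies
$$u_a\in(2/d)\mathbb Z,\qquad|u_{a+h}|=|u_a|,\qquad|u|^2=2.$$
Condition on $u$, and split the sum defining $(HD_1u)_j$ into two halves, each with one index from every pair $\{a,a+h\}$. This gives $(HD_1u)_j=2d^{-3/2}(Y-Y')$, where $Y,Y'$ are i.i.d. centered integer variables of variance $d^2/4$.

By Chebyshev's inequality, $\Pr(|Y|\le d)\ge3/4$. By Cauchy–Schwarz,
$$\Pr(Y=Y')\ge\frac{(3/4)^2}{2d+1}\ge\frac1{6d}.$$

Let $Z$ be the fraction of rows with $\langle\omega_j,z\rangle=0$ and $|\omega_j|\ge1$. It is an average of $m/d$ independent $[0,1]$-valued variables, one per block, each with mean at least $1/(12d)$. By Chernoff's bound, $Z\ge1/(24d)$ with probability at least $1-e^{-k/(192d)}$.

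**A violating pair.** Let $\pi$ be uniform on the points $2\Delta l\,z/|z|$ for $0\le l<k$. Let $\pi'$ be its translate by a vector $w$ with $|w|\le4\sqrt d$. Both measures lie in $\mathcal G$, and
$$\|\pi-\pi'\|_K^2\le2\|\pi\|_K^2\le4/k.$$

On each row counted by $Z$, we have $|\hat\pi(\omega_j)-\hat\pi'(\omega_j)|^2=|1-e^{i\langle\omega_j,w\rangle}|^2$. For $w\sim N(0,I_d)$, this has mean at least $2(1-e^{-1/2})>3/4$. It is at most 4, and $\Pr(|w|>4\sqrt d)\le1/16$.

Some admissible $w$ therefore makes its average over these rows at least $1/2$. For this $w$ and $k\ge400d$,
$$|\mathcal A\pi-\mathcal A\pi'|^2\ge\frac1{48d}>\frac8k\ge2\|\pi-\pi'\|_K^2.$$
So (1) fails for every $\delta<1$. ∎
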